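# A Short Proof of the Error Bounds for Faithfully Rounded Commutative Truncated Booth Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated multiplier can be certified as faithfully rounded once its worst-case error is known. Drane, Coward, Temel and Leslie-Hurd gave the exact error range of their commutative $n$-bit Booth Radix-4 multiplier, in which an even number $k<n$ of columns is removed. We give a short, self-contained proof of this range and of the worst-case inputs. One bound follows from a linear identity in the residues of a single operand. The other needs the same identity and an estimate of two adjacent terms. We deduce their criterion that some constant added in column $k$ yields a faithful $n$-bit result exactly when $k\le 5\cdot2^{n-k-2}$. We also determine all such constants. The published interval is always sufficient, but for $k\equiv8\pmod{10}$ one of its endpoints can be relaxed by one.

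## 1. Introduction

A multiplier that may return either representable neighbour of an inexact product can omit part of its partial product array. In a Booth array the operands play different roles, so the omission usually destroys commutativity. Drane, Coward, Temel and Leslie-Hurd [1] avoid this by encoding both operands before truncating. Their main theorem gives the exact range of the resulting Radix-4 truncation error and the inputs attaining it. From this they obtain the number of columns that can be removed.

The proof in [1] works with the bit patterns of both operands. An informal exchange argument reduces the search to periodic patterns, which are evaluated using four families of hexadecimal sums and then compared. We know of no other proof.

Here we bound the digits of one operand by their largest magnitude, 2. What remains is a sum of residues $v_j$ of the other operand, and these obey $4v_{j+1}+v_j\le2$. Adding these inequalities with suitable weights gives the exact maximum absolute error. A correction to two terms gives the other end of the range. No reduction to periodic inputs is needed, and only geometric series are summed.

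Section 2 fixes notation and reviews earlier work. Section 3 contains the proofs, and Section 4 compares the conclusions with those of [1]. For Radix-4 arrays with even $k$ and $2\le k<n$, the contributions are:

- an elementary proof of the exact error range and of the worst-case bit patterns,
- a proof of the maximal truncation criterion, including its necessity,
- the exact set of faithful constants in column $k$, correcting one endpoint in [1].

## 2. Background

### 2.1. Booth Multiplication

Let $a,b$ be $n$-bit integers, both two's complement or both unsigned. Extend their bits upwards by sign or by zeros respectively, and set $a_{-1}=b_{-1}=0$. The Booth Radix-4 digits are

$$A_i=-2a_{2i+1}+a_{2i}+a_{2i-1},\qquad B_j=-2b_{2j+1}+b_{2j}+b_{2j-1},$$

so that $a=\sum_i4^iA_i$ and $b=\sum_j4^jB_j$. We use three properties:

$$|A_i|\le2,\qquad A_0\le1,\qquad A_{i+1}=\pm2\ \Rightarrow\ \pm A_i\le0. \tag{1}$$

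The last holds because $A_{i+1}=2$ forces $a_{2i+1}=1$, while $A_{i+1}=-2$ forces $a_{2i+1}=0$.

### 2.2. Faithfully Rounded Truncated Multiplication

A multiple $R$ of $2^n$ is a *faithful rounding* of $ab$ if $|ab-R|<2^n$. Schulte and Swartzlander [2] compensated for deleted columns by adding a constant. Drane, Rose and Constantinides [3] derived faithful rounding conditions for several truncation schemes from their extreme errors. Section 3.3 follows the approach of [1] and [3], in which the deleted columns and the discarded result bits are treated separately.

Two ingredients of our error analysis have precedents. Truncating a Booth encoding rounds to nearest, a property studied by Kornerup and Muller [4]. Also, our $v_j$ is the distance from $b/4^j$ to the nearest integer. Larcher and Pillichshammer [5] maximized the corresponding sums in base 2, and the inequality in Lemma 1 is a base 4 analogue for which we claim no novelty. Its proof is a standard linear programming duality argument. No result from these works is assumed below.

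## 3. Methodology

Throughout, $k=2m$ with $2\le k<n$, and $\sigma=(-1)^m$. Following [1], write $ab=M+\Delta$, where

$$M=\sum_{i+j\ge m}4^{i+j}A_iB_j,\qquad \Delta=\sum_{i+j<m}4^{i+j}A_iB_j.$$

The multiplier computes $M$ and omits $\Delta$. Both are symmetric in $a$ and $b$, so the multiplier is commutative. Moreover, $M$ is a multiple of $2^k$, and $\Delta$ depends only on the low $k$ bits of the operands. For operands, $\equiv$ will mean congruence modulo $2^k$ unless another modulus is shown.

### 3.1. The Commutative Array

We first recall how $M$ is realized in hardware. The error analysis does not depend on this subsection.

Row $i$ of a standard Booth array holds $|A_i|b$, starting in column $2i$. If $A_i<0$, the row is complemented and a 1 is added in column $2i$. Delete the lowest $k$ columns. Rows with $i\ge m$ and zero rows are unaffected.

For any other row, put $h=k-2i$, $\beta=b_{h-1}$ and $u=\lfloor b/2^h\rfloor+\beta$. Since $\sum_{j\ge m-i}4^jB_j=2^hu$, the row should contribute $A_iu$ to $M/2^k$. For $|A_i|\in\{1,2\}$ we have $\lfloor |A_i|b/2^h\rfloor=|A_i|u-\beta$. The truncated row therefore holds $A_iu-\beta$ if $A_i>0$, and $A_iu-(1-\beta)$ if $A_i<0$. Hence $M$ is obtained by adding in column $k$ the bits

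$$s_i'=[A_i\ne0]\,(b_{k-2i-1}\oplus a_{2i+1}),\qquad 0\le i<m, \tag{2}$$

where $[\cdot]$ is 1 if the enclosed statement holds and 0 otherwise.

### 3.2. The Truncation Error

Put $E=\Delta/2^k$, and define

$$x_j=4^{-j}\sum_{i<j}4^iB_i,\qquad v_j=|x_j|.$$

The integer $4^jx_j$ is the two's complement value of the low $2j$ bits of $b$. Thus $v_0=0$, $v_j\le\frac12$ and $x_j=(-1)^{b_{2j-1}}v_j$. Summing $\Delta$ by rows gives

$$E=\sum_{j=1}^mA_{m-j}\,x_j,\qquad\text{so}\qquad |E|\le2\sum_{j=1}^mv_j. \tag{3}$$

Call $j\in\{0,\dots,m-1\}$ a *repeat* if $b_{2j+1}=b_{2j-1}$. From $B_j=4x_{j+1}-x_j$ and the definition of $B_j$,

$$|B_j|=\begin{cases}4v_{j+1}-v_j\in\{0,1\}&\text{if $j$ is a repeat,}\\ 4v_{j+1}+v_j\in\{1,2\}&\text{otherwise.}\end{cases} \tag{4}$$

Since $v_j\le\frac12$, in both cases the *gap*

$$g_j=2-4v_{j+1}-v_j$$

is nonnegative.

Our only helper sequence is the one with all gaps zero: $p_0=0$ and $4p_{j+1}+p_j=2$. Explicitly,

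$$p_j=\tfrac25\left(1-(-\tfrac14)^j\right),\qquad p_1=\tfrac12,\qquad \tfrac38=p_2\le p_j\le p_3=\tfrac{13}{32}\quad(j\ge2).$$

Let $S_l=2(p_1+\dots+p_l)$. Summing the recurrence gives $5S_l=4l+2p_l$. The two extreme magnitudes of $E$ will be

$$S=S_m=\frac{2k+2p_m}{5},\qquad T=S-p_m=\frac{S_m+S_{m-1}}2=\frac{2k-3p_m}{5}. \tag{5}$$

**Lemma 1.** *For $0\le l\le m$,*

$$2\sum_{j=1}^lv_j=S_l-\sum_{j=0}^{l-1}p_{l-j}\,g_j\le S_l.$$

*Proof.* Expand $\sum_{j<l}p_{l-j}g_j$. Its constant term is $S_l$. For $1\le j\le l$, the coefficient of $v_j$ is $-(4p_{l-j+1}+p_{l-j})=-2$. ∎

With (3), this already gives $|E|\le S$. A repeat improves the bound.

**Lemma 2.** *If $r$ is a repeat and $p=p_{m-r}$, then $S-|E|\ge p+v_r(1-2p)$.*

*Proof.* If $r\ge1$, the terms $j=r$ and $j=r+1$ of $E$ have a sum of magnitude

$$|A_{m-r}v_r+A_{m-r-1}v_{r+1}|\le\max(v_r+2v_{r+1},\ 2v_r),$$

by (1). So the bound in (3) improves by $\min(v_r,2v_{r+1})$. This is also true for $r=0$, since $v_0=0$. Lemma 1 now gives

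$$S-|E|\ge\min(v_r,2v_{r+1})+p\,g_r.$$

By (4), the right side equals $v_r+p(1-2v_r)$ if $|B_r|=1$, which is the claimed bound. If $B_r=0$ it equals $v_r/2+p(2-2v_r)$, which is larger by $p-v_r/2>0$. ∎

Let $P=\ldots01100110$ and $\overline P=\ldots10011001$, as $n$-bit words. In both, bit $i$ differs from bit $i-2$ for all $1<i<n$.

**Theorem 3.** *For even $k$ with $2\le k<n$, all inputs satisfy $-S\le\sigma E\le T$. Equivalently,*

$$-\frac{2^k(10k+5\sigma-1)-5+\sigma}{25}\ \le\ \Delta\ \le\ \frac{2^k(10k-5\sigma-1)+5+\sigma}{25}. \tag{6}$$

*Both bounds are attained: $\sigma E=-S$ at $(a,b)=(P,P)$, and $\sigma E=T$ at $(\overline P,P)$.*

*Proof.* We know that $|E|\le S$. To prove $\sigma E\le T=S-p_m$, consider the first repeat.

*There is no repeat.* The bits $b_{-1},b_1,\dots,b_{2m-1}$ alternate, so $\sigma x_m=v_m$. By $A_0\le1$ and Lemma 1,

$$\sigma E\le\sum_{j=1}^{m}v_j+\sum_{j=1}^{m-1}v_j\le\frac{S_m+S_{m-1}}2=T.$$

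*The first repeat is $0$.* Lemma 2 gives $S-|E|\ge p_m$.

*The first repeat is $r\ge1$.* Then $m\ge2$. As $r-1$ is not a repeat, $4v_r+v_{r-1}\ge1$, so $v_r\ge\frac18$. Lemma 2 gives

$$S-|E|\ge\tfrac18+\tfrac34\,p_{m-r}\ge\tfrac{13}{32}\ge p_m.$$

For attainment, the low $m$ Booth digits of $P$ are $-2,2,-2,\dots$, least significant first. So $b=P$ gives $x_j=(-1)^jp_j$, and (3) yields:

| $a$ | $A_0,A_1,A_2,\dots$ | $\sigma E$ when $b\equiv P$ |
|---|---|---|
| $P$ | $-2,\ 2,\ -2,\dots$ | $-S$ |
| $\overline P$ | $1,\ -2,\ 2,\dots$ | $T$ |
| $P+1$ | $-1,\ 2,\ -2,\dots$ | $-T$ |

*Table 1. The two extremal inputs, and a third input used in Section 3.3.*

Substituting $p_m=\frac25(1-\sigma2^{-k})$ into (5) gives (6). ∎

This completes the proof of the error range. The same inequalities show that no other low-order bit patterns are extremal.

**Corollary 4.** *(i) Unless $a\equiv b\equiv P$, we have $|E|\le S-\frac38$. (ii) If $\sigma E=T$, then each operand is congruent to $P$ or $\overline P$ modulo $2^k$.*

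*Proof.* By symmetry it suffices to examine $b$.

(i) Suppose $|E|>S-\frac38$. By Lemma 2 there is no repeat, so the digits $B_0,\dots,B_{m-1}$ alternate in sign, starting negative. A digit with $|B_j|=1$ would give $g_j=1$, which (3) and Lemma 1 exclude. Hence $b\equiv P$.

(ii) Consider equality in the three cases of the theorem. In the first, all gaps vanish, so $b\equiv P$.

In the second, $g_0=2-B_0\ge1$, so (3) and Lemma 1 force $B_0=1$ and $g_j=0$ for $1\le j<m$. Then $v_1=\frac14$, and inductively $0<v_j<\frac12$. By (4), each such $j$ is not a repeat and has $|B_j|=2$. Hence $b\equiv\overline P$.

In the third, equality requires $m=3$, $r=1$ and $v_1=\frac18$. This is impossible because $4v_1$ is an integer. ∎

### 3.3. Faithfully Rounded Arrays

Add an integer constant $C$ in column $k$ and discard the low $n$ bits of the sum. The value returned is

$$R=2^n\left\lfloor\frac{M+2^kC}{2^n}\right\rfloor.$$

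Write $N=2^{n-k}$ and $q=\lfloor(2k-2)/5\rfloor$.

**Theorem 5.** *For even $k$ with $2\le k<n$, the result $R$ is faithful for all inputs if and only if*

$$q+[k\bmod20=10]\ \le\ C\ \le\ N-1-q-[k\bmod20=0]. \tag{7}$$

*Such an integer $C$ exists if and only if $k\le5\cdot2^{n-k-2}$.*

*Proof.* Put $\mu=M/2^k$ and $D=(\mu+C)\bmod N$. Let $C'=N-1-C$ and $D'=N-1-D$, so that $D,D'\ge0$. Since $(ab-R)/2^k=E-C+D$, an input is rounded faithfully exactly when

$$\lfloor E\rfloor\le C+D'\qquad\text{and}\qquad\lfloor-E\rfloor\le C'+D. \tag{8}$$

Varying the upper $n-k$ bits of $b$ leaves $E$ fixed and changes $\mu$ by $ta$, where $t$ runs through all residues modulo $N$.

*The conditions $C,C'\ge q$ are necessary.* By (5), $2k-2<5T<2k-1$, so $\lfloor T\rfloor=q$. Table 1 realizes both $E=T$ and $E=-T$ with $a$ odd. We can therefore choose the upper bits of $b$ to make $D'=0$ in the first case and $D=0$ in the second. Now apply (8).

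*They suffice unless $a\equiv b\equiv P$.* For all other inputs, Corollary 4(i) gives $5|E|\le2k+2p_m-\frac{15}8$. For $m\ge2$ this is less than $2k-1$, and for $m=1$ it gives $|E|<1$. Either way $\lfloor|E|\rfloor\le q$, so (8) holds.

*The inputs $a\equiv b\equiv P$.* Assume $C,C'\ge q$. Here $A_i$ and $B_i$ are even for $i<m$, so $\mu\equiv\sum_{i+j=m}A_iB_j\equiv0\pmod 2$. As $a\equiv2\pmod4$, every even residue of $\mu$ modulo $N$ occurs.

Suppose $m$ is odd. Then $E=S>0$, and only the first condition in (8) can fail. Since $C+D'\equiv-\mu-1\pmod N$, the least value of $C+D'$ is the least odd integer that is at least $C$. The condition is therefore $\lfloor S\rfloor\le2\lfloor C/2\rfloor+1$, that is,

$$C\ge2\lfloor S/2\rfloor=2\lfloor k/5\rfloor.$$

For even $m$ we have $E=-S$ and $C'+D\equiv\mu-1\pmod N$, and the same argument gives $C'\ge2\lfloor k/5\rfloor$. The number $2\lfloor k/5\rfloor$ equals $q+1$ if $5\mid k$, and is at most $q$ otherwise. This proves (7).

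Finally, (7) has a solution exactly when $2q+[5\mid k]\le N-1$. As $N$ is even, this means $q<N/2$, or $2k-2<5N/2$. Both sides are integers, so this says $k\le 5N/4+\frac12$. For $N\ge4$ the number $5N/4$ is an integer, and the condition is $k\le5N/4$. For $N=2$ both of these inequalities say that the even number $k$ equals 2. ∎

For $n\ge4$, the construction of [1] is thus justified in the following form:

1. Take the largest even $k^*$ with $k^*\le5\cdot2^{n-k^*-2}$.
2. Delete the lowest $k^*$ columns of a standard Booth Radix-4 array.
3. In column $k^*$, add the bits (2) and any constant satisfying (7).
4. Sum the array and keep the upper $n$ bits.

## 4. Results

### 4.1. Comparison with the Published Bounds

Theorem 3 is Lemma 1 of [1] together with the tight bounds stated there as equation (10). The criterion for $k^*$ is its equation (12). The proofs above also cover odd $n$ and unsigned operands without change.

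The bits (2) agree with the carry bits in Table 1 of [1]. The Boolean formula printed there for $s_i'$ vanishes for positive digits, unlike that table, and should be read as (2).

### 4.2. The Range of Constants

The interval given in [1] is

$$\frac{2k-5-\sigma}5\le C\le N-\frac{2k+\sigma}5.$$

For integer $C$, this is the condition obtained in the proof of Theorem 5 with $\lfloor2k/5\rfloor$ in place of $\max(q,2\lfloor k/5\rfloor)$. The two numbers agree unless $k\equiv8\pmod{10}$, when the former is larger by one. So the published interval is always sufficient, and it is exact outside this residue class.

Within this class, the necessity asserted in [1] fails. The argument there lets the discarded result bits take any value independently of $\Delta$, but at $a\equiv b\equiv P$ their parity is fixed. The correction never changes $k^*$. It does give one more constant at 64 bits.

| $n$ | $k^*$ | Constants in [1] | All faithful constants |
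|---|---|---|---|
| 8 | 4 | 1 to 14 | 1 to 14 |
| 16 | 12 | 4 to 11 | 4 to 11 |
| 24 | 20 | 7 | 7 |
| 32 | 26 | 10 to 53 | 10 to 53 |
| 53 | 46 | 18 to 109 | 18 to 109 |
| 64 | 58 | 23 to 41 | **22** to 41 |

*Table 2. Maximal truncation and compensation constants, from Theorem 5.*

## 5. Conclusion

For even $k<n$, the error range of the commutative truncated Booth Radix-4 multiplier follows from the inequality $4v_{j+1}+v_j\le2$, one weighted sum and an estimate at the first repeat. The same argument identifies the worst-case inputs. A parity observation then gives the exact conditions for faithful rounding with a constant in column $k$. These results concern the arithmetic of the array, so a particular circuit must still be checked against that array. Higher radices are a natural next case for the method.
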